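# A MODIFIED PROXIMAL POINT ALGORITHM FOR QUASICONVEX FUNCTIONS IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the theorems of Kimura and Kohsaka on the Halpern-type proximal point algorithm in Hadamard spaces from convex functions to proper lower semicontinuous quasiconvex functions. Suppose that the anchoring coefficients tend to zero and are not summable, and that the step sizes are bounded away from zero. Then every bounded sequence generated by the algorithm either converges strongly to a critical point or clusters at critical points whose values fill an interval. The second alternative is impossible if, for instance, the anchoring coefficients are square summable. An example in a Hilbert space shows that the exponent 2 cannot be increased.

2020 *Mathematics Subject Classification.* 47J25, 52A41, 53C23, 90C26.

*Key words and phrases.* Critical point, Hadamard space, Halpern iteration, proximal point algorithm, quasiconvex function, resolvent.

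## 1. Introduction

The proximal point algorithm of Martinet [15] and Rockafellar [20] minimizes a convex function on a Hilbert space by iterating its resolvents. It converges weakly under standard assumptions, but Güler [5] showed that strong convergence may fail. Kamimura and Takahashi [8] and Xu [22] obtained strong convergence by combining it with the anchoring procedure of Halpern [6].

For a function $f$ of a Hadamard space $X$ into $]-\infty,\infty]$ and $\lambda>0$, the resolvent is given by

$$J_{\lambda f}x=\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac1{2\lambda}d(y,x)^2\Big\}. \tag{1.1}$$

When $f$ is proper, lower semicontinuous, and convex, this is a single valued nonexpansive mapping by the work of Jost [7] and Mayer [16]. Bačák [2] proved the $\Delta$-convergence of the proximal point algorithm in this setting. Kimura and Kohsaka [11] then studied a Mann-type and a Halpern-type modification. This paper concerns the latter, namely

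$$y_{n+1}=\alpha_nv\oplus(1-\alpha_n)J_{\lambda_nf}y_n\quad(n=1,2,\dots), \tag{1.2}$$

where $v,y_1\in X$, $\alpha_n\in[0,1]$, and $\lambda_n>0$. The usual conditions on the coefficients are

$$\lim_{n\to\infty}\alpha_n=0\quad\text{and}\quad\sum_{n=1}^\infty\alpha_n=\infty. \tag{1.3}$$

We write $P$ for the metric projection onto $\operatorname{argmin}_Xf$. Unless stated otherwise, convergence means strong convergence, that is, convergence in the metric.

**Theorem 1.1** ([11, Theorem 5.1]). *Let $f$ be a proper lower semicontinuous convex function on a Hadamard space $X$, and let $\{y_n\}$ satisfy (1.2) with $\lim_n\lambda_n=\infty$. Then $\{J_{\lambda_nf}y_n\}$ is bounded exactly when $f$ has a minimizer. In that case, if (1.3) holds, then both $\{y_n\}$ and $\{J_{\lambda_nf}y_n\}$ converge to $Pv$.*

**Theorem 1.2** ([11, Theorem 5.4]). *Let $X$ and $f$ be as in Theorem 1.1, and suppose that $f$ has a minimizer. If $\{y_n\}$ satisfies (1.2) with $\alpha_n>0$, (1.3), and $\inf_n\lambda_n>0$, then both $\{y_n\}$ and $\{J_{\lambda_nf}y_n\}$ converge to $Pv$.*

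Results of this kind have since been obtained for convex functions on CAT(1) spaces by Kimura and Kohsaka [12], for jointly firmly nonexpansive families by Sipoş [21], and for monotone vector fields by Chaipunya and Kohsaka [13]. Khatibzadeh and Mohebbi [10] treated strongly quasinonexpansive sequences of mappings, with applications to convex and pseudoconvex minimization. In all these results the iterated mappings are quasinonexpansive, and the limit is the projection of $v$ onto their convex set of common fixed points.

This structure is absent for general quasiconvex functions. For example, let $f(x)=\min\{|x|,1\}$ on $\mathbb R$. Then $J_f(3/2)=\{1/2,3/2\}$, and the fixed point set of $J_f$ is $\{0\}\cup\{x:|x|\ge3/2\}$. Moreover, $J_f$ sends $1$ to $0$, away from the fixed point $3/2$.

The algorithm without anchoring has been studied for quasiconvex functions by Goudou and Munier [4] in Hilbert spaces and by Papa Quiroz and Oliveira [18] on Hadamard manifolds. In Hadamard spaces, Khatibzadeh and Mohebbi [9, Theorem 3.6] proved its $\Delta$-convergence, for suitable step sizes, when $f$ is lower semicontinuous, quasiconvex, and weakly convex and has a minimizer. They discuss criticality of the limit under further continuity or compactness assumptions. See also Ohta [17] for self-contractedness of the iterates and Pischke [19] for strongly quasiconvex functions.

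Our purpose is to describe the asymptotic behavior of

$$z_n\in J_{\lambda_nf}y_n,\qquad y_{n+1}=\alpha_nv\oplus(1-\alpha_n)z_n\quad(n=1,2,\dots) \tag{1.4}$$

for an arbitrary proper lower semicontinuous quasiconvex function $f$ and an arbitrary choice of the points $z_n$. We call $p$ a *critical point* of $f$ if $p\in J_{\lambda f}p$ for some $\lambda>0$.

In the main result, Theorem 5.1, we assume (1.3) and $\inf_n\lambda_n>0$. We show that a bounded sequence $\{z_n\}$ converges to a critical point unless it clusters at critical points whose values fill an interval. Boundedness is automatic if $f$ has a minimizer. The theorem has the following consequences.

- Theorem 1.1 remains true with "quasiconvex" in place of "convex" (Corollary 5.2).
- Theorem 1.2 remains true for quasiconvex functions whose critical points are all minimizers. For these functions, boundedness is again equivalent to the existence of a minimizer (Corollary 5.3).
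- If, in addition, $\sum_n\alpha_n^2<\infty$, or if $\{\alpha_n\}$ and $\{\lambda_n\}$ are monotone, then (1.4) converges to a critical point for every proper lower semicontinuous quasiconvex function having a minimizer (Corollary 5.5).

The last statement needs no continuity, weak convexity, or compactness, and to our knowledge it is new even in Hilbert spaces. Some additional condition on the coefficients is necessary there: Theorem 6.1 gives a sequence which does not even converge weakly, although $\sum_n\alpha_n^p<\infty$ for every $p>2$.

## 2. Preliminaries

We refer to Bačák [3] for the facts on Hadamard spaces recalled here. A Hadamard space is a complete CAT(0) space. For points $x,y$ of such a space $X$ and $\alpha\in[0,1]$, the symbol $\alpha x\oplus(1-\alpha)y$ stands for the point of the geodesic segment $[x,y]$ at distance $\alpha d(x,y)$ from $y$. For every $z\in X$, we have

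$$d\big(\alpha x\oplus(1-\alpha)y,z\big)\le\alpha d(x,z)+(1-\alpha)d(y,z) \tag{2.1}$$

and

$$d\big(\alpha x\oplus(1-\alpha)y,z\big)^2\le\alpha d(x,z)^2+(1-\alpha)d(y,z)^2-\alpha(1-\alpha)d(x,y)^2. \tag{2.2}$$

The closure of a convex set is convex. The metric projection $P_C$ onto a nonempty closed convex set $C$ is well defined and nonexpansive, and it satisfies

$$d(P_Cx,q)^2+d(P_Cx,x)^2\le d(x,q)^2\quad(x\in X,\ q\in C). \tag{2.3}$$

We use two standard lemmas. The first is a form of the recursive inequality used in [22].

**Lemma 2.1.** *Let $\{s_n\}$ and $\{t_n\}$ be real sequences and let $\alpha_n\in[0,1]$.*

(i) *If $s_{j+1}\le(1-\alpha_j)s_j+\alpha_jT$ for $k\le j<n$, then*
$$s_n\le T+|s_k-T|\exp\Big(-\sum_{j=k}^{n-1}\alpha_j\Big).$$

(ii) *If $\sum_n\alpha_n=\infty$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$ for all large $n$, then $\limsup_ns_n\le\limsup_nt_n$.*

*Proof.* Iterating $s_{j+1}-T\le(1-\alpha_j)(s_j-T)$ gives (i). For (ii), apply (i) with any $T>\limsup_nt_n$ and a large $k$. □

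The second lemma concerns asymptotic centers along an ultrafilter. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and "for almost all $i$" means "for all $i$ in some member of $\mathcal U$".

**Lemma 2.2.** *Let $\{x_i\}$ be a bounded sequence in a Hadamard space $X$, and put $h(q)=\lim_{\mathcal U}d(x_i,q)^2$. Then $h$ is continuous and has a unique minimizer $w$, and*

$$h(w)+d(w,q)^2\le h(q)\quad(q\in X). \tag{2.4}$$

*If a closed convex set $C$ contains $x_i$ for almost all $i$, then $w\in C$. If $h(w)=0$, then a subsequence of $\{x_i\}$ converges to $w$.*

*Proof.* The function $\sqrt h$ is 1-Lipschitz, and (2.2) gives

$$h\big(\alpha q\oplus(1-\alpha)q'\big)\le\alpha h(q)+(1-\alpha)h(q')-\alpha(1-\alpha)d(q,q')^2.$$

With $\alpha=1/2$, this shows that minimizing sequences are Cauchy, so a minimizer $w$ exists. Now take $q'=w$, bound the left hand side below by $h(w)$, divide by $\alpha$, and let $\alpha\downarrow0$. This gives (2.4) and uniqueness. For $C$ as in the statement, (2.3) yields $h(P_Cw)\le h(w)$, so that $w=P_Cw$. The last assertion holds because every member of $\mathcal U$ is infinite. □

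A function $f\colon X\to\,]-\infty,\infty]$ is *quasiconvex* if all its sublevel sets are convex. We write $\mathcal Q(X)$ for the set of proper lower semicontinuous quasiconvex functions on $X$. For $f\in\mathcal Q(X)$ and $t\in\mathbb R$, we put

$$S_t=\{x\in X:f(x)\le t\}\quad\text{and}\quad S_t^-=\overline{\{x\in X:f(x)<t\}}.$$

Both sets are closed and convex, and $S_t^-\subset S_t$. Unlike in the convex case, the inclusion may be strict even when $S_t^-$ is nonempty. The *slope* of $f$ at a point $x$ with $f(x)<\infty$ is

$$|\partial f|(x)=\limsup_{w\to x}\frac{(f(x)-f(w))_+}{d(x,w)},$$

where $s_+=\max\{s,0\}$. The slope is taken to be $0$ if $X$ is a singleton.

## 3. Fundamental properties of resolvents of quasiconvex functions

In this section, $X$ is a Hadamard space and $f\in\mathcal Q(X)$. The facts collected here are essentially known; see [9, Lemma 3.3], [17, Section 4.2], and [19]. We prove them in the form that we need.

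**Lemma 3.1.** *Let $\{w_i\}$ be a bounded sequence in $X$ such that $\limsup_if(w_i)\le c$, where $c\in[-\infty,\infty[$. Then $c$ is finite, $S_c$ is nonempty, and $d(x,S_c)\le\liminf_id(x,w_i)$ for all $x\in X$.*

*Proof.* Fix $x$ and put $r=\liminf_id(x,w_i)$. For real $t>c$, the set $S_t$ contains all but finitely many $w_i$. Hence $p_t=P_{S_t}x$ exists and $d(x,p_t)\le r$. By (2.3),

$$d(p_s,p_t)^2\le d(x,p_s)^2-d(x,p_t)^2\quad(c<s<t).$$

Since $d(x,p_t)$ is monotone and bounded in $t$, the points $p_t$ converge to some $p$ as $t\downarrow c$. This point lies in $S_t$ for every $t>c$. Thus $-\infty<f(p)\le c$ and $d(x,p)\le r$. □

In particular, $f$ is bounded below on bounded sets.

**Lemma 3.2.** *Let $\lambda>0$ and $x\in X$.*

(i) *If $f$ is bounded below, then $J_{\lambda f}x$ is nonempty.*

(ii) *If $z\in J_{\lambda f}x$, then $f(z)$ is finite, $z=P_{S_{f(z)}}x$, and $|\partial f|(z)\le d(z,x)/\lambda$.*

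*Proof.* (i) Let $\{w_i\}$ be a minimizing sequence for the problem in (1.1). It is bounded, and we may assume that $f(w_i)\to c$ and $d(w_i,x)\to r$ for some real $c$ and $r$. Lemma 3.1 provides $p$ with $f(p)\le c$ and $d(p,x)\le r$. Then $p\in J_{\lambda f}x$.

(ii) The value $f(z)$ is finite because $f$ is proper. For all $w\in X$, we have

$$2\lambda\big(f(z)-f(w)\big)\le d(w,x)^2-d(z,x)^2\le d(w,z)\big(d(w,z)+2d(z,x)\big).$$

The first inequality shows that $d(z,x)\le d(w,x)$ for $w\in S_{f(z)}$. Dividing by $2\lambda d(w,z)$ and letting $w\to z$ gives the bound on the slope. □

We denote by $\operatorname{Crit}f$ the set of critical points of $f$. Thus $p\in\operatorname{Crit}f$ if and only if there is $\lambda>0$ such that

$$f(p)\le f(w)+\frac1{2\lambda}d(w,p)^2\quad(w\in X). \tag{3.1}$$

Every minimizer is critical, and every critical point has slope zero. In a Hilbert space, (3.1) implies $\nabla f(p)=0$ whenever $f$ is Gâteaux differentiable at $p$.

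As in [9], we call $f$ *pseudoconvex* if, whenever $f(w)<f(x)<\infty$, there is $\kappa>0$ such that $f(\theta w\oplus(1-\theta)x)\le f(x)-\kappa\theta$ for all small $\theta>0$. Such a point $x$ has positive slope. Therefore

$$\operatorname{Crit}f=\operatorname*{argmin}_Xf \tag{3.2}$$

holds for pseudoconvex functions, and in particular for convex ones.

## 4. Function values and convergence of the iterates

In this section, we reduce the convergence of the iterates to the convergence of their function values. Throughout the section, $X$ is a Hadamard space, $f\in\mathcal Q(X)$, and $\{y_n\}$ and $\{z_n\}$ satisfy (1.4) with $v\in X$, $\alpha_n\in[0,1]$, and $\lambda_n>0$. We put

$$c_n=f(z_n),\quad D_n=d(v,z_n),\quad r_n=d(y_n,z_n),\quad\beta_n=\frac{\alpha_n}{\lambda_{n+1}}.$$

Note that $d(y_{n+1},z_n)=\alpha_nD_n$ and $d(y_{n+1},v)=(1-\alpha_n)D_n$. If $\{z_n\}$ is bounded, then so is $\{y_n\}$, and $M$ denotes a positive upper bound for all $D_n$ and $d(v,y_n)$. The choice of $z_n$ means that

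$$c_n+\frac{r_n^2}{2\lambda_n}\le f(w)+\frac{d(w,y_n)^2}{2\lambda_n}\quad(w\in X). \tag{4.1}$$

**Lemma 4.1.** *If $f(q)\le c_n$, then $d(z_n,q)\le d(y_n,q)$ and*

$$d(y_{n+1},q)^2\le(1-\alpha_n)d(y_n,q)^2+\alpha_n\big(d(v,q)^2-(1-\alpha_n)D_n^2\big). \tag{4.2}$$

*Moreover, for every $n$,*

$$c_{n+1}+\frac{r_{n+1}^2}{2\lambda_{n+1}}\le c_n+\frac{\alpha_n\beta_n}2D_n^2 \tag{4.3}$$

*and*

$$c_{n+1}+\frac{\beta_n}2D_{n+1}^2\le c_n+\frac{\beta_n}2D_n^2. \tag{4.4}$$

*Proof.* The first inequality follows from Lemma 3.2(ii) and (2.3). Combined with (2.2), it gives (4.2). Inequality (4.3) is (4.1) at the index $n+1$ with $w=z_n$. Finally, the triangle inequality gives

$$\begin{aligned}r_{n+1}^2&\ge\big(D_{n+1}-(1-\alpha_n)D_n\big)^2\\&=\alpha_n^2D_n^2+\alpha_n\big(D_{n+1}^2-D_n^2\big)+(1-\alpha_n)(D_{n+1}-D_n)^2.\end{aligned}$$

Substituting this into (4.3), we obtain (4.4). □

The quantity in (4.4) is the usual energy in Tikhonov regularization; compare [1].

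**Lemma 4.2.** *The sequence $\{z_n\}$ is bounded if and only if $f$ has a minimizer or $\liminf_nc_n>\inf f(X)$. If $\{z_n\}$ is bounded and $\sup_n\lambda_n=\infty$, then $\liminf_nc_n=\inf f(X)$.*

*Proof.* Under either of the two conditions, there is $q$ with $f(q)\le c_n$ for all large $n$. For such $n$, Lemma 4.1 and (2.1) give $d(z_n,q)\le d(y_n,q)$ and

$$d(y_{n+1},q)\le\max\{d(v,q),d(y_n,q)\}.$$

Hence $\{z_n\}$ is bounded. Conversely, if $\{z_n\}$ is bounded and $\liminf_nc_n=\inf f(X)$, then Lemma 3.1, applied to a subsequence, yields a minimizer. The last assertion follows from (4.1) along a subsequence on which $\lambda_n\to\infty$. □

Suppose that $c_n\to c$. Then (4.2) is available for all $q\in S_c$ only at those steps where $c_n\ge c$, and such steps may alternate indefinitely with steps where $c_n<c$. The following compactness lemma is needed to handle this alternation.

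**Lemma 4.3.** *Suppose that (1.3) holds, $\{z_n\}$ is bounded, $c_n\to c\in\mathbb R$, and $r_n\to0$. Then every subsequence of $\{y_n\}$ has a convergent subsequence.*

*Proof.* By an index sequence we mean a sequence $\mathbf n=\{n_i\}$ in $\mathbb N$ tending to infinity. For each such sequence, put

$$h_{\mathbf n}(q)=\lim_{\mathcal U}d(y_{n_i},q)^2=\lim_{\mathcal U}d(z_{n_i},q)^2.$$

Let $w_{\mathbf n}$ be the minimizer of $h_{\mathbf n}$ and $\rho_{\mathbf n}$ its minimum value. By Lemma 2.2, it suffices to prove that $\bar\rho=\sup_{\mathbf n}\rho_{\mathbf n}$ is zero. The same lemma shows that $w_{\mathbf n}\in S_t$ for every $t>c$, so that $w_{\mathbf n}\in S_c$. It also gives

$$\rho_{\mathbf n}+d(v,w_{\mathbf n})^2\le h_{\mathbf n}(v)\le M^2. \tag{4.5}$$

Write $\mathbf k\le\mathbf n$ if $k_i\le n_i$ for all $i$, and in this case put

$$\sigma(\mathbf k,\mathbf n)=\lim_{\mathcal U}\sum_{j=k_i}^{n_i-1}\alpha_j.$$

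We consider only pairs for which this number is finite. Call $(\mathbf k,\mathbf n)$ *regular* if, for each $i$, either $c_{k_i}<c$, or $c_j\ge c$ for all $j$ with $k_i\le j<n_i$. If $(\mathbf k,\mathbf n)$ is regular and $\mathbf k\le\mathbf j\le\mathbf n$, then $(\mathbf k,\mathbf j)$ is regular.

Every pair $(\mathbf k,\mathbf n)$ splits into two regular pairs $(\mathbf k,\mathbf m)$ and $(\mathbf m,\mathbf n)$. Indeed, let $m_i$ be the least $j\in[k_i,n_i]$ with $c_j<c$, or $n_i$ if there is none. Clearly $\sigma$ is additive under this splitting.

We first show that, for each regular pair $(\mathbf k,\mathbf n)$, there is $\mathbf j$ with $\mathbf k\le\mathbf j\le\mathbf n$ such that $w=w_{\mathbf k}$ satisfies

$$h_{\mathbf n}(w)\le\rho_{\mathbf k}+\sigma(\mathbf k,\mathbf n)\big(d(v,w)^2-h_{\mathbf j}(v)-h_{\mathbf j}(w)\big). \tag{4.6}$$

Put $e_j(q)=d(v,q)^2-D_j^2-d(y_j,q)^2$, and let $j_i$ maximize $e_j(w)$ over $k_i\le j\le n_i$. By (4.2),

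$$d(y_{j+1},q)^2\le d(y_j,q)^2+\alpha_j\big(e_j(q)+\alpha_jM^2\big)$$

whenever $f(q)\le c_j$. Suppose that, for almost all $i$, we have $f(q)\le c_j$ for $k_i\le j<n_i$. Summing over these $j$ and using $\alpha_j\to0$, we get

$$h_{\mathbf n}(q)\le h_{\mathbf k}(q)+\sigma(\mathbf k,\mathbf n)\Big(\lim_{\mathcal U}e_{j_i}(w)+\sup_j|e_j(q)-e_j(w)|\Big). \tag{4.7}$$

If $c_{k_i}\ge c$ for almost all $i$, then regularity allows us to take $q=w$, and (4.6) follows. Otherwise $c_{k_i}<c$ for almost all $i$, and Lemma 2.2 gives $w\in S_c^-$. Since $c_j\to c$, inequality (4.7) holds for every $q$ with $f(q)<c$. Letting such points $q$ tend to $w$, we again obtain (4.6).

By (4.5) and (4.6), every regular pair satisfies

$$\rho_{\mathbf n}\le h_{\mathbf n}(w_{\mathbf k})\le\rho_{\mathbf k}+M^2\sigma(\mathbf k,\mathbf n). \tag{4.8}$$

By splitting, the inequality $\rho_{\mathbf n}\le\rho_{\mathbf k}+M^2\sigma(\mathbf k,\mathbf n)$ holds for all pairs.

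Now suppose that $\bar\rho>0$. Choose $\varepsilon>0$ and then $\mathbf n$ such that

$$\big(2\sqrt{3\varepsilon}+4\varepsilon\big)M^2\le\bar\rho\quad\text{and}\quad\rho_{\mathbf n}>(1-\varepsilon)\bar\rho.$$

Let $k_i$ be the largest $k\le n_i$ with $\sum_{j=k}^{n_i-1}\alpha_j\ge\varepsilon$, or $1$ if there is none. By (1.3), $\mathbf k$ is an index sequence and $\sigma(\mathbf k,\mathbf n)=\varepsilon$. Since $\bar\rho\le M^2$, we have

$$\rho_{\mathbf j}\ge\rho_{\mathbf n}-\varepsilon M^2\ge\bar\rho-2\varepsilon M^2\quad(\mathbf k\le\mathbf j\le\mathbf n). \tag{4.9}$$

Let $(\mathbf k',\mathbf n')$ be either of the two regular pairs into which $(\mathbf k,\mathbf n)$ splits. Put $w=w_{\mathbf k'}$, and let $\mathbf j$ be given by (4.6) for this pair. Using (2.4), then (4.8) for $(\mathbf k',\mathbf j)$, and (4.9), we find

$$d(w,w_{\mathbf j})^2\le h_{\mathbf j}(w)-\rho_{\mathbf j}\le3\varepsilon M^2.$$

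Consequently, by (4.5) and (4.9),

$$\begin{aligned}d(v,w)^2-h_{\mathbf j}(v)-h_{\mathbf j}(w)&\le d(v,w)^2-d(v,w_{\mathbf j})^2-2\rho_{\mathbf j}\\&\le2M^2\sqrt{3\varepsilon}-2\bar\rho+4\varepsilon M^2\le-\bar\rho.\end{aligned}$$

Thus (4.6) gives $\rho_{\mathbf n'}\le\rho_{\mathbf k'}-\bar\rho\,\sigma(\mathbf k',\mathbf n')$. Adding these inequalities for the two pairs, we obtain $\rho_{\mathbf n}\le\rho_{\mathbf k}-\varepsilon\bar\rho\le(1-\varepsilon)\bar\rho$. This contradicts the choice of $\mathbf n$. □

We can now pass from the values to the iterates. No condition on $\{\lambda_n\}$ is required for this.

**Theorem 4.4.** *Suppose that (1.3) holds, $\{z_n\}$ is bounded, and $c_n\to c\in\mathbb R$.*

(i) *If $c_n\ge c$ for all large $n$, then $\{y_n\}$ and $\{z_n\}$ converge to $P_{S_c}v$.*

(ii) *Otherwise, they converge to $P_{S_c^-}v$.*

*Proof.* We first prove (i). By Lemma 3.1, the point $p=P_{S_c}v$ exists and $d(v,p)\le\liminf_nD_n$. Inequality (4.2) holds with $q=p$ for all large $n$, so Lemma 2.1(ii) gives $y_n\to p$. Since $d(z_n,p)\le d(y_n,p)$ for large $n$, we also have $z_n\to p$.

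We next prove (ii). Here $c_n<c$ for infinitely many $n$. Hence $S_c^-$ is nonempty and $c>\inf f(X)$. By Lemma 4.2, $\{\lambda_n\}$ is bounded, and so (4.3) gives

$$r_{n+1}^2\le2\lambda_{n+1}(c_n-c_{n+1})+\alpha_n^2M^2\to0.$$

By Lemma 4.3, some subsequence of $\{y_n\}$ converges to a point $p$ with $d(v,p)=\liminf_nD_n$. The corresponding subsequence of $\{z_n\}$ has the same limit, and thus $f(p)\le c$.

We claim that $p\in S_c^-$. If not, put $\delta=d(p,S_c^-)/3>0$. Choose $N$ such that $d(y_N,p)\le\delta$ and

$$r_n\le\delta,\qquad d(v,p)^2-(1-\alpha_n)D_n^2\le\delta^2\qquad(n\ge N).$$

If $n\ge N$ and $d(y_n,p)\le\delta$, then $z_n\notin S_c^-$. Hence $c_n\ge c\ge f(p)$, and (4.2) yields $d(y_{n+1},p)\le\delta$. By induction, $c_n\ge c$ for all $n\ge N$. This contradiction proves the claim.

Put $p'=P_{S_c^-}v$. The claim implies $d(v,p')\le\liminf_nD_n$. If $f(q)<c$, then (4.2) holds for all large $n$, and Lemma 2.1(ii) gives

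$$\limsup_{n\to\infty}d(y_n,q)^2\le d(v,q)^2-d(v,p')^2.$$

Letting $q\to p'$, we obtain $y_n\to p'$. Since $r_n\to0$, we also have $z_n\to p'$. □

The next result describes what happens if the values do not converge.

**Theorem 4.5.** *Suppose that (1.3) holds, $\lambda=\inf_n\lambda_n>0$, and $\{z_n\}$ is bounded. Let $\liminf_nc_n<t<\limsup_nc_n$ and $p=P_{S_t^-}v$. Then $p$ is a cluster point of both $\{y_n\}$ and $\{z_n\}$, $f(p)=t$, and $p\in J_{\lambda f}p$.*

*Proof.* Fix $t_0$ with $\liminf_nc_n<t_0<t$, and choose $m_i\to\infty$ with $c_{m_i}<t_0$. Let $n_i$ be the first index after $m_i$ such that $c_{n_i}\ge t$. We show that $y_{n_i}\to p$.

Let $f(q)<t$, and choose $s$ with $\max\{t_0,f(q)\}<s<t$. Let $k_i-1$ be the last index $j\in[m_i,n_i]$ with $c_j<s$. By (4.3),

$$t-s\le c_{n_i}-c_{k_i-1}\le\frac{M^2}2\Big(\sup_{j\ge m_i}\beta_j\Big)\sum_{j=k_i-1}^{n_i-1}\alpha_j.$$

Since $\beta_j\to0$, it follows that $\sum_{j=k_i}^{n_i-1}\alpha_j\to\infty$.

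For $k_i\le j<n_i$, we have $f(q)<c_j<t$. Thus (4.2) applies, and $D_j\ge d(v,p)$ because $z_j\in S_t^-$. Lemma 2.1(i), with $T=d(v,q)^2-d(v,p)^2+M^2\sup_{j\ge m_i}\alpha_j$, now gives

$$\limsup_{i\to\infty}d(y_{n_i},q)^2\le d(v,q)^2-d(v,p)^2.$$

The indices $n_i$ do not depend on $q$. Letting $q\to p$, we obtain $y_{n_i}\to p$. Since $d(z_{n_i-1},y_{n_i})\le\alpha_{n_i-1}M$, we also have $z_{n_i-1}\to p$.

Passing to the limit in (4.1) along $\{n_i\}$, we find

$$t\le f(w)+\frac1{2\lambda}d(w,p)^2\quad(w\in X).$$

The choice $w=p$ gives $t\le f(p)$, while $p\in S_t$ gives the reverse inequality. Hence $f(p)=t$ and (3.1) holds. □

We conclude the section with two conditions on the coefficients under which the values converge.

**Lemma 4.6.** *Suppose that $\{z_n\}$ is bounded and $\beta_n\to0$. If $\sum_n\alpha_n\beta_n<\infty$ or $\sum_n|\beta_{n+1}-\beta_n|<\infty$, then $\{c_n\}$ converges to a real number.*

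*Proof.* The sequence $\{c_n\}$ is bounded below by Lemma 3.1. A real sequence converges if it is bounded below and its positive increments are summable. In the first case, this applies to $\{c_n\}$ by (4.3). In the second case, it applies to $E_n=c_n+\beta_nD_n^2/2$, because (4.4) gives

$$E_{n+1}\le E_n+\frac{M^2}2|\beta_{n+1}-\beta_n|.$$

Since $E_n-c_n\to0$, the conclusion follows. □

## 5. A convergent modified proximal point algorithm for quasiconvex functions

We now state the main result. It applies to any sequences satisfying (1.4). Such sequences exist for every $y_1$ if $f$ is bounded below, by Lemma 3.2, and also if $f$ is convex.

**Theorem 5.1.** *Let $X$ be a Hadamard space, $f\in\mathcal Q(X)$, and $v\in X$. Let $\{y_n\}$ and $\{z_n\}$ satisfy (1.4), where $\{\alpha_n\}$ is a sequence in $[0,1]$ satisfying (1.3) and $\inf_n\lambda_n>0$.*

(i) *If $f$ has a minimizer, then $\{z_n\}$ is bounded. If $\{z_n\}$ is bounded, then $f$ has a critical point.*

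(ii) *If $\{z_n\}$ is bounded, then exactly one of the following occurs.*

- (A) *Both $\{y_n\}$ and $\{z_n\}$ converge to a point $p\in\operatorname{Crit}f$, and $f(z_n)\to f(p)$. The point $p$ is the projection of $v$ onto $S_{f(p)}$ or onto $S_{f(p)}^-$. If $p$ is a minimizer, then $p=Pv$.*
- (B) *We have $\liminf_nf(z_n)<\limsup_nf(z_n)$. For every $t$ strictly between these numbers, $P_{S_t^-}v$ is a critical point with value $t$ and a cluster point of both sequences.*

(iii) *If $\{z_n\}$ is bounded, then each of the following conditions implies* (A):

- (a) $\lim_n\lambda_n=\infty$;
- (b) *the set $f(\operatorname{Crit}f)$ has empty interior in $\mathbb R$;*
- (c) $\sum_n\alpha_n^2/\lambda_{n+1}<\infty$;
- (d) *the sequence $\{\alpha_n/\lambda_{n+1}\}$ has bounded variation.*

*Proof.* We use the notation of Section 4 and put $\lambda=\inf_n\lambda_n$.

We first prove (ii). The sequence $\{c_n\}$ is bounded below by Lemma 3.1 and above by (4.1). If it does not converge, then Theorem 4.5 gives (B). Suppose that $c_n\to c$. By Theorem 4.4, both sequences converge to a point $p$ which is $P_{S_c}v$ or $P_{S_c^-}v$. In particular, $f(p)\le c$. From (4.1), we obtain

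$$c\le f(w)+\frac1{2\lambda}d(w,p)^2\quad(w\in X).$$

Hence $f(p)=c$ and $p\in\operatorname{Crit}f$. If $p$ is a minimizer, then $S_c^-$ is empty and $S_c=\operatorname{argmin}_Xf$, so that $p=Pv$. Thus (A) holds. The two alternatives clearly exclude each other.

The first assertion of (i) is contained in Lemma 4.2, and the second follows from (ii).

We finally prove (iii) by excluding (B). Under (a), inequality (4.1) gives $c_n\to\inf f(X)$. Condition (b) contradicts (B) directly. Under (c) or (d), the sequence $\{c_n\}$ converges by Lemma 4.6. □

The first two corollaries contain Theorems 1.1 and 1.2, respectively.

**Corollary 5.2.** *Let $X$ be a Hadamard space and $f\in\mathcal Q(X)$. Let $\{y_n\}$ and $\{z_n\}$ satisfy (1.4) with $\alpha_n\in[0,1]$ and $\lim_n\lambda_n=\infty$. Then $\{z_n\}$ is bounded if and only if $f$ has a minimizer. In that case, if (1.3) holds, then both sequences converge to $Pv$.*

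*Proof.* The equivalence follows from Lemma 4.2. If $f$ has a minimizer and (1.3) holds, then (A) occurs by condition (a). The limit is a minimizer by the last assertion of Lemma 4.2. □

**Corollary 5.3.** *In the setting of Theorem 5.1, suppose that every critical point of $f$ is a minimizer, as is the case if $f$ is pseudoconvex. Then $\{z_n\}$ is bounded if and only if $f$ has a minimizer. In that case, both $\{y_n\}$ and $\{z_n\}$ converge to $Pv$.*

*Proof.* The equivalence is Theorem 5.1(i). Condition (b) holds because $f(\operatorname{Crit}f)$ has at most one element. □

**Remark 5.4.** Corollary 5.3 should be compared with the application to pseudoconvex minimization in [10]. Our proof uses neither weak convexity of $f$ nor any demiclosedness property of its resolvents.

The next corollary places no restriction on the critical points.

**Corollary 5.5.** *In the setting of Theorem 5.1, suppose that $f$ has a minimizer. If $\sum_n\alpha_n^2<\infty$, or if both $\{\alpha_n\}$ and $\{\lambda_n\}$ are monotone, then $\{y_n\}$ and $\{z_n\}$ converge to the same critical point of $f$.*

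*Proof.* In the first case, (c) holds. In the second case, $\{\alpha_n/\lambda_{n+1}\}$ is a product of two bounded monotone sequences, and so (d) holds. □

**Remark 5.6.** The choice $\alpha_n=1/(n+1)$ is thus admissible for all step sizes bounded away from zero. The limit in Corollary 5.5 need not be a minimizer. For $f(x)=\min\{|x|,1\}$, $\lambda_n=1$, and $v=y_1=2$, both sequences are constant.

Under (c) or (d), the step sizes may also tend to zero, provided that criticality is understood in a limiting sense.

**Theorem 5.7.** *Let $X$ be a Hadamard space and $f\in\mathcal Q(X)$. Let $\{y_n\}$ and $\{z_n\}$ satisfy (1.4) with $\alpha_n\in[0,1]$ and $\lambda_n>0$. Suppose that (1.3) holds, $\alpha_n/\lambda_{n+1}\to0$, and either* (c) *or* (d) *holds. If $\{z_n\}$ is bounded, in particular if $f$ has a minimizer, then $\{y_n\}$ and $\{z_n\}$ converge to the same point and $\liminf_n|\partial f|(z_n)=0$.*

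*Proof.* By Lemma 4.6, $\{c_n\}$ converges, so Theorem 4.4 gives the convergence of the iterates. Suppose that the last assertion fails. By Lemma 3.2(ii), there is $\eta>0$ with $r_n\ge\eta\lambda_n$ for all large $n$. Since $\alpha_n=\beta_n\lambda_{n+1}$ and $\beta_n\to0$, inequality (4.3) gives

$$c_{n+1}-c_n\le\frac{\lambda_{n+1}}2\big(\beta_n^2M^2-\eta^2\big)\le-\frac{\eta^2}4\alpha_n$$

for all large $n$. By (1.3), this contradicts the convergence of $\{c_n\}$. □

## 6. Sharpness of the coefficient conditions

In this section, we show that alternative (B) does occur and that the exponent 2 in Corollary 5.5 is optimal.

**Theorem 6.1.** *There exist a separable real Hilbert space $H$, a function $f\in\mathcal Q(H)$ having a minimizer, a point $v\in H$, and sequences satisfying (1.4) such that*

$$0<\alpha_n<1,\quad\frac1{6400}\le\lambda_n\le1,\quad\sum_{n=1}^\infty\alpha_n=\infty,\quad\sum_{n=1}^\infty\alpha_n^p<\infty\ \text{ for all }p>2,$$

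*while neither $\{y_n\}$ nor $\{z_n\}$ converges weakly.*

Let $H=L^2(0,1)\times\mathbb R$ and $v=(\mathbf 1,2)$, where $\mathbf 1$ is the constant function. For $a\in[0,1]$, let $\chi_a$ be the characteristic function of $]0,a[$, and put

$$q_a=(\chi_a,0)\quad\text{and}\quad N_x(a)=\|x\|_{L^2(a,1)}.$$

Let $K_a$ be the set of all $(x,t)\in H$ such that $N_x(a)\le-t$ and $x$ agrees almost everywhere on $]a,1[$ with a nonnegative convex function. In particular, $K_1=\{(x,t):t\le0\}$.

Each $K_a$ is a convex cone. It is closed, because a sequence of convex functions converging almost everywhere on an open interval converges everywhere on it to a convex function [14, Theorem 10.8]. The cones increase with $a$, and $K_a=\bigcap_{b>a}K_b$ for $a<1$. Hence we may define

$$f(z)=\min\{a^2:a\in[0,1],\ z\in K_a\}\quad(z\in K_1),$$

and $f(z)=\infty$ for $z\notin K_1$. The nonempty sublevel sets of $f$ are the cones $K_a$. Thus $f\in\mathcal Q(H)$ and $\operatorname{argmin}_Hf=K_0$. We call $\sqrt{f(z)}$ the *level* of $z$.

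For $\lambda>0$ and $y\in H$, put

$$\Phi_{\lambda,y}(b)=2\lambda b^2+d(y,K_b)^2\quad(0\le b\le1).$$

By Lemma 3.2, $J_{\lambda f}y$ is nonempty, and any of its elements of level $a$ equals $P_{K_a}y$. Comparison with the points $P_{K_b}y$ shows that this level $a$ minimizes $\Phi_{\lambda,y}$. We use two further observations. First, $P_{K_a}$ does not change the first component on $]0,a[$, and hence it preserves nonnegativity of that component. Second, $y'\to y$ implies $\Phi_{\lambda,y'}\to\Phi_{\lambda,y}$ uniformly on $[0,1]$.

**Lemma 6.2.** (i) *Let $y=(x,t)$ and $N_x(a)\le t$. Then $P_{K_a}y=(x\chi_a,0)$ and*

$$\frac12\int_b^ax^2\le d(y,K_b)^2-d(y,K_a)^2\le\int_b^ax^2\quad(0\le b\le a). \tag{6.1}$$

(ii) *Let $0<h\le a\le2/3$ and $b=a-h$. Define $g=0$ on $]0,b]$ and*

$$g(s)=\frac89\Big(\frac32-\frac{s-b}h\Big)_+\quad(b<s<1).$$

*Then $d(q_a,K_b)^2=5h/9$, and $P_{K_b}q_a$ is the point*

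$$u_{a,h}=\Big(\chi_b+\frac g2,\,-\frac{\sqrt{2h}}3\Big).$$

*Proof.* (i) Since $(x\chi_b,0)\in K_b$, we have $d(y,K_b)^2\le N_x(b)^2+t^2$. On the other hand, $t\ge0$ and the definition of $K_b$ give

$$d(y,K_b)^2\ge\min_{s\ge0}\big\{(N_x(b)-s)^2+(t+s)^2\big\}=N_x(b)^2+t^2-\frac12\big(N_x(b)-t\big)_+^2.$$

For $b=a$ the two bounds coincide, which identifies the projection. Now (6.1) follows from

$$\big(N_x(b)-t\big)_+^2\le\big(N_x(b)-N_x(a)\big)^2\le N_x(b)^2-N_x(a)^2=\int_b^ax^2.$$

(ii) Note that $b+3h/2\le1$, and put $e=\chi_a-\chi_b-g$. Direct integration gives

$$\int_0^1g=h,\qquad\int_0^1(s-b)g(s)\,ds=\frac{h^2}2,\qquad\|g\|^2=\frac{8h}9.$$

Hence $u_{a,h}\in K_b$, and $e$ is orthogonal to all affine functions. Since $e$ vanishes almost everywhere outside $]b,b+3h/2[$, where $g$ is affine, we get $\langle e,g\rangle=0$ and $\|e\|^2=h/9$.

The function $e$ is nonnegative between $b+3h/8$ and $a$, and nonpositive elsewhere. Let $x$ be convex on $]b,1[$, and let $\ell$ be the affine function agreeing with $x$ at these two points. Then $e(x-\ell)\le0$ almost everywhere, and so $\langle e,x\rangle\le0$. Since $q_a-u_{a,h}=(e+g/2,\|g\|/2)$, every $(x,t)\in K_b$ satisfies

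$$\big\langle q_a-u_{a,h},(x,t)\big\rangle\le\langle e,x\rangle+\frac{\|g\|}2\big(N_x(b)+t\big)\le0.$$

The left hand side vanishes at $(x,t)=u_{a,h}$. Thus $u_{a,h}=P_{K_b}q_a$, and the squared distance is $\|e\|^2+\|g\|^2/2=5h/9$. □

Put $\mu=1/200$ and $\lambda_*=\mu/32=1/6400$. We say that $(x,0)\in H$ is *settled at* $a$ if $x\ge0$, $x=0$ on $]a,1[$, and

$$\int_b^ax^2\ge\mu(a-b)\quad(0\le b\le a).$$

An *$(\alpha,\lambda)$-step* leads from $z$ to an element of $J_{\lambda f}(\alpha v+(1-\alpha)z)$. The next lemma shows that the level can be moved in either direction by an amount of order $h$, using one coefficient $\sqrt h$ and other coefficients which are much smaller.

**Lemma 6.3.** *Let $z$ be settled at $a\in[1/4,2/3]$, let $0<h\le10^{-4}$, and let $a'$ be either $a+h/4$ or $a-h/2$. Then there is a finite chain of steps starting from $z$ with the following properties.*

(i) *Its last point is settled at some $\hat a$ with $|\hat a-a'|\le h/8$.*

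(ii) *One of its points lies within distance $h$ of $q_a$.*

(iii) *All its step sizes lie in $[\lambda_*,1]$. Its last coefficient is $\sqrt h$. The other coefficients are positive, and the sum of their squares is at most $h^2$.*

*Proof.* For each large integer $m$, we construct a chain of $m+2$ steps in three stages. We then choose $m$ sufficiently large.

*Stage 1.* Write $z=(x,0)$, and put $x_\theta=(1-\theta)x+\theta\chi_a$ for $\theta\in[0,1]$. Since $x\ge0$, we have

$$\int_b^ax_\theta^2\ge\big((1-\theta)^2\mu+\theta^2\big)(a-b)\ge\frac\mu2(a-b)\quad(0\le b\le a).$$

Let $0\le\alpha\le1/100$, and define $\theta'$ by $1-\theta'=(1-\alpha)(1-\theta)$. Then

$$y=\alpha v+(1-\alpha)(x_\theta,0)=\big(x_{\theta'}+\alpha(\mathbf 1-\chi_a),\,2\alpha\big).$$

Lemma 6.2(i) applies to $y$ at every level in $[a,1]$. For $\Phi=\Phi_{\lambda_*,y}$, it gives

$$\Phi(b)-\Phi(a)\ge\begin{cases}(\mu/4-4\lambda_*)(a-b)>0&(b<a),\\(\lambda_*-\alpha^2)(b-a)>0&(b>a),\end{cases}$$

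where we used $a\ge1/4$ in the second case. Hence an $(\alpha,\lambda_*)$-step leads from $(x_\theta,0)$ to $(x_{\theta'},0)$.

We perform $m$ such steps from $z$ with $\alpha=m^{-2/3}$. The resulting point is at distance $(1-\alpha)^m\|z-q_a\|$ from $q_a$, and this distance tends to zero as $m\to\infty$.

*Stage 2.* We perform one $(m^{-2/3},\lambda')$-step, where

$$\lambda'=\frac5{36(a-h)}\in[\lambda_*,1].$$

The point to which the resolvent is applied tends to $q_a$. By Lemma 6.2(ii),

$$\Phi_{\lambda',q_a}(b)=2\lambda'b^2+\frac59(a-b)_+.$$

This continuous function has the unique minimizer $a-h$. By uniform convergence, the level $b_m$ of the new point tends to $a-h$. The projections are nonexpansive, and $P_{K_{b_m}}q_a=u_{a,a-b_m}\to u_{a,h}$ by the explicit formula. Therefore the new point tends to $u_{a,h}$.

*Stage 3.* Put

$$(\xi,\tau)=\sqrt h\,v+\big(1-\sqrt h\big)u_{a,h}.$$

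The function $\xi$ equals $1$ on $]0,a-h[$. On $]a-h,1[$, it is positive, continuous, and nonincreasing. We also have

$$N_\xi(a-h)\le\sqrt h\Big(1+\frac{\sqrt2}3\Big)<\sqrt h\Big(2-\frac{\sqrt2}3\Big)\le\tau. \tag{6.2}$$

Since $g(a')/2$ is either $1/9$ or $4/9$, we have $1/9\le\xi(a')\le1/2$. We perform one $(\sqrt h,\lambda'')$-step, where

$$\lambda''=\frac{\xi(a')^2}{4a'}\in[\lambda_*,1].$$

In this step, the resolvent is applied to a point $(\xi_m,\tau_m)$ which tends to $(\xi,\tau)$ and satisfies $\xi_m\ge0$.

Let $\Psi=\Phi_{\lambda'',(\xi,\tau)}$. By (6.2) and Lemma 6.2(i),

$$\Psi(b)=2\lambda''b^2+N_\xi(b)^2+\tau^2\quad(a-h\le b\le1).$$

The derivative $4\lambda''b-\xi(b)^2$ is strictly increasing on $]a-h,1[$ and vanishes at $a'$. For $b<a-h$, inequality (6.1) gives

$$\Psi(b)-\Psi(a-h)\ge\Big(\frac12-4\lambda''a'\Big)(a-h-b)\ge0.$$

Thus the infimum of $\Psi$ outside any neighborhood of $a'$ exceeds $\Psi(a')$. By uniform convergence, the level $\hat a_m$ of the last point tends to $a'$.

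For large $m$, it follows from (6.2) that $N_{\xi_m}(\hat a_m)\le\tau_m$. Hence the last point is $(\xi_m\chi_{\hat a_m},0)$. Since $\hat a_m$ minimizes $\Phi_{\lambda'',(\xi_m,\tau_m)}$, the upper bound in (6.1) gives

$$\int_b^{\hat a_m}\xi_m^2\ge2\lambda''\big(\hat a_m^2-b^2\big)\ge2\lambda''\hat a_m(\hat a_m-b)\quad(0\le b\le\hat a_m).$$

Here $2\lambda''\hat a_m\to\xi(a')^2/2\ge1/162>\mu$. So the last point is settled at $\hat a_m$ for large $m$.

Finally, the squares of the first $m+1$ coefficients have the sum $(m+1)m^{-4/3}$, which tends to zero. Thus (i), (ii), and (iii) hold for all sufficiently large $m$. □

*Proof of Theorem 6.1.* Let $y_1=q_{1/2}$ and $\lambda_1=\lambda_*$. The point $q_{1/2}$ is settled at $1/2$, and Stage 1 with $\alpha=0$ shows that $z_1=q_{1/2}$.

We concatenate chains given by Lemma 6.3, using $h_k=10^{-4}/k$ in the $k$th chain. We choose $a'=a+h_k/4$ until $a\ge3/5$, then $a'=a-h_k/2$ until $a\le1/3$, and continue alternately. Each chain moves $a$ in the chosen direction by at least $h_k/8$ and at most $5h_k/8$. Hence $a$ remains in $[1/4,2/3]$. Since $\sum_kh_k=\infty$, the direction changes infinitely often.

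The resulting sequences satisfy (1.4), with $\alpha_n\in\,]0,1[$ and $\lambda_n\in[\lambda_*,1]$. Moreover,

$$\sum_n\alpha_n\ge\sum_k\sqrt{h_k}=\infty\quad\text{and}\quad\sum_n\alpha_n^p\le\sum_k\big(h_k^2+h_k^{p/2}\big)<\infty\quad(p>2).$$

The linear functional $L(x,t)=\int_0^1x$ has norm one, and $L(q_a)=a$. By Lemma 6.3(ii),

$$\liminf_{n\to\infty}L(z_n)\le\frac13<\frac35\le\limsup_{n\to\infty}L(z_n).$$

Thus $\{z_n\}$ does not converge weakly. It is bounded by Lemma 4.2, and so $\|y_{n+1}-z_n\|\to0$. Therefore $\{y_n\}$ does not converge weakly either. □
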